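\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[mathscr]{euscript}
\usepackage[margin=22mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{claim*}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ttc}{\mathscr C}
\newcommand{\ttd}{\mathscr D}
\newcommand{\ttu}{\mathscr U}
\newcommand{\C}{\mathrm C}
\newcommand{\K}{\mathrm K}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\dist}{dist}

\title{Universal lossy compression in probabilistic polynomial time:\\ the optimal trade-off for squared error}
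\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a fixed compressor can compete with an arbitrary lossy compression system that it does not know. Distortion is squared Euclidean distance, and decompression time is unrestricted. For lossless compression, Bauwens and Zimand showed that this ignorance costs only polylogarithmically many bits. For lossy compression the cost is large, and we determine it up to lower order terms.

Suppose that some decompressor $\ttd$ has a $k$-bit code for $x\in\Q^n$ with distortion $\theta D$. We construct one probabilistic polynomial-time compressor that maps $x$, a target length $m$ and a target distortion $D$ to an $m$-bit code. A decompressor depending only on $\ttd$ recovers $x$ from this code with distortion $D$, with high probability, provided
\[
k+\tfrac n2\log\bigl(1+\theta\,(1-2^{-2m/n})\bigr)\;\le\; m-\Delta .
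\]
Here $\Delta$ is $O(m^{1-c})$ for a constant $c>0$, plus a polylogarithmic term. No randomness is shared. Conversely, if the left side exceeds $m$ by a term of this order, then every fixed compressor fails for some $\ttd$ and $x$, even with unlimited time and shared randomness. For $m\ll n$ the boundary is the line $k/m+\theta=1$. We also show that the same total length suffices when the coordinates of $x$ are divided among $\ell$ senders who compress separately, with overhead $\ell^2\Delta$ and a suitable allocation of the $m$ bits.
\end{abstract}

\section{Introduction}

Finding a short code for given data appears to require understanding the data. Bauwens and Zimand~\cite{BZ} proved that in lossless compression it does not. There is a single probabilistic polynomial-time compressor which, given a target length, does as well on every string as any other compression system, up to polylogarithmically many bits. All knowledge about the data can be left to the decompressor.

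Images, sound and measurements are compressed with loss. In lossy compression the compressor has a further task, which is to decide what to discard. It is not clear that this can be done without knowing which part of the data is structure and which part is noise. We study this question for squared error. A compressor that does not know the model must pay a price, the price is given by a closed formula, and one polynomial-time algorithm pays no more. As in~\cite{BZ}, the results hold for each individual input, and no probabilistic source is assumed.

\subsection*{Single source compression}

The data is a vector $x\in\Q^n$, and the \emph{distortion} of an approximation $y$ is $\|x-y\|^2$. Logarithms written $\log$ are binary. A \emph{decompressor} is a partial function $\ttd$, not necessarily computable, from strings to rational vectors, and
\[
\C_\ttd(y)=\min\{|p|:\ttd(p)=y\}.
\]
A \emph{compressor} is a probabilistic function that takes an error probability $\eps\le 1/2$, a target length $m$, a rational target distortion $D>0$ and a vector $x$, and returns an $m$-bit string $\ttc_{\eps,m,D}(x)$. We write $N$ for the sum of $m$ and the bit lengths of $x$ and $D$.

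The price of not knowing $\ttd$ is described by the \emph{penalty}
\[
\pen_{n,m}(\theta)\;=\;\frac n2\,\log\Bigl(1+\theta\,\bigl(1-2^{-2m/n}\bigr)\Bigr).
\]

\begin{definition}\label{def:opt}
A compressor $\ttc$ is \emph{$\Delta$-optimal} if for every decompressor $\ttd$ there is a decompressor $\ttd'$ with the following property. For all $\eps,m,D$ and $x\in\Q^n$, if some $y\in\Q^n$ satisfies
\begin{equation}\label{eq:main}
\C_\ttd(y)+\pen_{n,m}\Bigl(\frac{\|x-y\|^2}{D}\Bigr)\;\le\; m-\Delta,
\end{equation}
then $\Pr\bigl[\,\|\ttd'(\ttc_{\eps,m,D}(x))-x\|^2\le D\,\bigr]\ge 1-\eps$.
\end{definition}

\noindent
The compressor is told neither $\C_\ttd(y)$ nor $\|x-y\|$. It competes with all approximations of $x$ at once. Our main result is that this can be done efficiently.

\begin{theorem}\label{th:main}
For some constant $c>0$, there is a compressor that runs in time polynomial in $N$ and is $\Delta$-optimal with
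\[
\Delta=O\bigl(m^{1-c}+\log^{1/c}(N/\eps)\bigr).
\]
The decompressor $\ttd'$ is computed by a fixed algorithm from an enumeration of the graph of $\ttd$.
\end{theorem}

\noindent
The next theorem justifies the word ``optimal'': no compressor has a smaller penalty.

\begin{theorem}\label{th:lower}
There is a constant $C$ for which the following holds. Let $n,m\ge1$ and $k\ge0$ be integers, let $\eps\le1/2$, $D$ and $\theta$ be positive rationals, and let $\lambda=\log(nm/\eps)$. Suppose that
\[
k+\pen_{n,m}(\theta)\;\ge\; m+C\bigl(\sqrt{m\lambda}+\lambda\bigr).
\]
Then for every probabilistic function $\ttc\colon\Q^n\to\{0,1\}^m$ there is a decompressor $\ttd$ such that for every $\ttd'$ there are $x,y\in\Q^n$ with
\[
\C_\ttd(y)\le k,\qquad \|x-y\|^2\le\theta D,\qquad \Pr\bigl[\,\|\ttd'(\ttc(x))-x\|^2\le D\,\bigr]\le\eps .
\]
This remains true if $\ttd'$ is also given the random bits of $\ttc$.
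\end{theorem}

\noindent
The hard inputs have length polynomial in $n,m,k,\log(1/\eps)$ and the lengths of $D$ and $\theta$. So the two theorems match up to $o(m)$ bits once $m$ exceeds a polylogarithmic bound. Ignoring these lower order terms, they give the following picture.

\begin{itemize}[leftmargin=*]
\item \emph{Short codes.} We always have $\pen_{n,m}(\theta)\le\theta m$, and for bounded $\theta$ and $m=o(n)$ this is asymptotically an equality. In that range the boundary is
\[
\frac{\text{competitor's length}}{\text{our length}}+\frac{\text{competitor's distortion}}{\text{our distortion}}\;=\;1 .
\]
For example, twice the length and twice the distortion suffice in every dimension, and in high dimension neither factor can be lowered without raising the other.

\item \emph{Equal distortion.} Let $\theta=1$ and $k=Rn$ with $R>0$ fixed and $n\to\infty$. The least possible value of $m/n$ tends to $-\frac12\log\bigl(1-\sqrt{1-2^{-2R}}\bigr)$. This is about $R+\frac12$ for large $R$ and about $\sqrt{R/(2\ln 2)}$ for small $R$. Thus the literal analogue of the lossless theorem is false, and by an unbounded factor.

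\item \emph{The two ends.} For $\theta=0$ the boundary is $m=k$, as in~\cite{BZ}, where the overhead for this case is much smaller than ours. For $k=0$ and $\theta>1$ it is $m=\frac n2\log\theta$, the rate-distortion function of a Gaussian source.
\end{itemize}

\noindent
Both theorems apply to Kolmogorov complexity. Let $\C(y\mid z)$ be the complexity of $y$ given $z$ on an optimal machine $\ttu$.

\begin{corollary}\label{cor:kolm}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For the compressor of Theorem~\ref{th:main} there is a partial computable $\ttu'$ such that, for every string $z$, if \eqref{eq:main} holds with $\C(y\mid z)$ in place of $\C_\ttd(y)$, then $\ttu'(\ttc_{\eps,m,D}(x),z)$ has distortion at most $D$ with probability at least $1-\eps$.
\item If the function $\ttc$ in Theorem~\ref{th:lower} is computed from the parameters within a computable time bound, then the theorem holds with $\C(y\mid n,m,k,\eps,D,\theta)\le k+O(1)$ in place of $\C_\ttd(y)\le k$.
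\end{enumerate}
\end{corollary}

\noindent
Part (a) is Theorem~\ref{th:main} for $\ttd=\ttu(\cdot,z)$. It is a version of Wyner--Ziv coding for individual vectors, since the sender knows nothing about the side information $z$. Part (b) is proved in Section~\ref{s:lower}.

\subsection*{Distributed compression}

Now let $x=(x_1,\dots,x_\ell)$, where sender $j$ holds $x_j\in\Q^{n_j}$ and $n=n_1+\dots+n_\ell$. The senders do not communicate and use independent random bits. They compete with a \emph{centralized} system that sees all of $x$. When the distribution of the data is known, separate lossy compression can need a larger total length than joint compression, already for two Gaussian sources~\cite{WTV}. For universal compressors the separation is free, up to the overhead.

\begin{theorem}\label{th:distr}
There is a probabilistic polynomial-time algorithm that maps the common parameters $\eps,m,D,n,N$, a length $m_j\le m$ and a vector $x_j$ to an $m_j$-bit code, with the following property. For every $\ttd$ there is a $\ttd'$ such that, whenever some $y\in\Q^n$ satisfies
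\[
\C_\ttd(y)+\pen_{n,m}\bigl(\|x-y\|^2/D\bigr)\;\le\; m-\ell^2\Delta,
\]
there are lengths with $m_1+\dots+m_\ell\le m$ for which $\ttd'$ recovers $x$ from the $\ell$ codes with distortion at most $D$, with probability at least $1-\eps$. Here $\Delta$ is as in Theorem~\ref{th:main}.
\end{theorem}

\noindent
The lengths $m_j$ depend on $x$ and $\ttd$, but not on the random bits. The total length is optimal up to the overhead, see Remark~\ref{rem:sum}. We do not characterize all achievable tuples of lengths.

\subsection*{Related works and comparison with our results}

\emph{Information theory.} Ziv~\cite{Ziv} and Zamir and Feder~\cite{ZF} showed that a fixed dithered quantizer followed by entropy coding loses a bounded number of bits per coordinate on every source, and half a bit in the limit of good lattices. Zamir~\cite{Zamir} used the Gaussian test channel to prove the same half-bit bound for the loss in the Wyner--Ziv problem~\cite{WZ}. Our compressor imitates this test channel. In those results the entropy coder or the binning is designed for a known distribution, and an additive loss of $n/2$ bits says little when $k\ll n$. Kipnis and Reeves~\cite{KR} showed that a random spherical code acts like Gaussian noise for the purpose of later estimation. Khosravirad, Alkhateeb and van de Voorde~\cite{KAV} study decoders that adapt to the true distribution while the encoder stays fixed. Theorems~\ref{th:main} and~\ref{th:lower} identify the best guarantee that any fixed encoder can give against all codebooks. We are not aware of an earlier determination of this trade-off.

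Universal lossy codes are also known for restricted classes of competitors, such as memoryless models~\cite{MW} and finite-state machines~\cite{MZ}. There the encoder can learn the model or search through the class, and the loss per coordinate vanishes. Theorem~\ref{th:lower} shows that this does not extend to arbitrary competitors. Harbuzova, Ordentlich and Polyanskiy~\cite{HOP} treat a complementary question, where the encoder knows the distortion measure and the decoder does not.

\smallskip
\emph{Algorithmic information theory.} The function $D\mapsto\min\{\C(y):y\text{ approximates $x$ with distortion }D\}$ is the rate-distortion function of an individual object. It was studied by Vereshchagin and Vit\'anyi~\cite{VV}, who describe its possible shapes for a range of distortion measures. Corollary~\ref{cor:kolm} determines how closely an algorithm with a time bound can approach it for squared error. Definition~\ref{def:opt} is modelled on~\cite{BZ}, and we use the fingerprints of that paper as a component. Distance sketches~\cite{KOR,IW} let a receiver choose an approximately nearest point among $2^k$ candidates. They lose at least a constant factor in length, and so do not give the boundary.

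\smallskip
\emph{Techniques.} We borrow periodic measurements of random projections from Boufounos~\cite{Bou}, and quantization and channel simulation by polar codes from~\cite{Ari,KU,SBPW}. The link between code length and the error of sequential estimates is that of Duncan~\cite{Dun} and Guo, Shamai and Verd\'u~\cite{GSV}. Shared randomness is removed by a version of Trevisan's reconstruction argument~\cite{Tre,NW,RRV}, in which the object reconstructed is a ball of nearly the right radius. The threshold in the lower bound is the one known from Gaussian helper and pattern recognition problems~\cite{Ooh,WO}. We obtain it by rearrangement on the sphere, a tool used for converse theorems in~\cite{WBO}.

\section{Optimal single source compression: Proof of Theorem~\ref{th:main}}

\subsection*{Gaussian sketches}

The formula comes from the channel $U=X+\sigma Z$, where $Z$ is standard Gaussian in $\R^n$. If $X$ lies within squared distance $e$ of one of $2^k$ points, then $I(X;U)\le k+\frac n2\log(1+\frac e{n\sigma^2})$. If $I(X;U)\le m$, then by Stam's inequality~\cite{Stam}, $X$ can be estimated from $U$ with mean distortion at most $n\sigma^2(1-2^{-2m/n})$. Setting this equal to $D$ and eliminating $\sigma$ gives~\eqref{eq:main}.

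We do not use these two facts. A noisy copy of $x$ is too expensive to send, because its description includes the noise. Instead we construct in polynomial time a string whose \emph{complexity} obeys the two inequalities, for each individual $x$.

Fix $\ttd$. Let $\K(\cdot\mid\cdot)$ be plain Kolmogorov complexity on a fixed universal machine whose oracle is an enumeration of the graph of $\ttd$, with blanks allowed. Then $\K(y)\le\C_\ttd(y)+O(1)$. All implied constants below are absolute, and in particular do not depend on $\ttd$.

The sketch has parameters $n\le N$, $M\le 2N$, and a floating-point number $\sigma^2\in[2^{-3N},2^{3N}]$ written with $O(\log N)$ bits. A vector in $\Q^n$ is \emph{admissible} if it is written with at most $N$ bits. Put
\[
\delta=2^{-\lfloor c\log M\rfloor},\qquad\gamma=\delta^{12}.
\]
The constant $c$ is chosen so small that $M$ exceeds every fixed power of $1/\gamma$ that occurs below. We assume that $\delta$ is below a small constant and that $\log N\le1/\delta$. An event is \emph{overwhelming} if its probability is $1-\exp(-\Omega(\gamma^{-2}))$. The intersection of $N^{O(1)}$ overwhelming events is overwhelming. The $O(\log N)$ bits that describe the parameters are absorbed in the error terms.

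\begin{theorem}\label{th:sketch}
There are a constant $C_1$ and a probabilistic algorithm that maps each admissible $x$ to a string $u$ of length $N^{O(1)}$, called its \emph{sketch}, and runs in time $N^{O(1)}$ with overwhelming probability, such that the following hold with $\Delta_1=\lceil C_1\gamma M\rceil$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $y\in\Q^n$ and $I=\frac n2\log\bigl(1+\frac{\|x-y\|^2}{n\sigma^2}\bigr)$. If $I\le M$, then $\K(u\mid y)\le I+\Delta_1$ with overwhelming probability.
\item Let $z$ be a string and let $0\le t\le M/2$ be an integer. With overwhelming probability, if $\K(u\mid z)\le t$ then some $\hat x\in\Q^n$ satisfies
\[
\K(\hat x\mid u,z)\le\Delta_1\qquad\text{and}\qquad\|x-\hat x\|^2\le(1+C_1\gamma)\,n\sigma^2\bigl(1-2^{-2(t+\Delta_1)/n}\bigr).
\]
\item Either $u$ is determined by $x$, or it consists of $\gamma^{-16}$ independent parts, each of a fixed length $O(\gamma^{10}M)$.
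\end{enumerate}
\end{theorem}

\noindent
To turn a sketch into a code we need two tools. The first is the main technical result of~\cite{BZ}.

\begin{theorem*}[{\cite[Theorem 2.1]{BZ}}]
There is a probabilistic polynomial-time algorithm that maps $\eps$, $k$ and a string $u$ to a fingerprint of length $k+O(\log k\cdot\log(|u|/\eps))$. There is a second algorithm which, given the fingerprint and an enumeration of any fixed set of at most $2^k$ strings that contains $u$, outputs $u$ with probability at least $1-\eps$. It does not need to know when the enumeration is complete.
\end{theorem*}

\noindent
The second is a family of bounded measurements that reflect small distances accurately. It is constructed in Appendix~\ref{a:features}.

\begin{lemma}\label{lem:features}
Let $\eta\ge1/N$ be a sufficiently small power of $2$. There are functions $F_\omega\colon\R^n\to[-\frac12,\frac12]$ and $G_\omega\colon\R^n\to\{\pm1\}^n$, indexed by strings $\omega$ of length $d_0=\Theta(\log N)$, with the following properties. On rational inputs their values are rational and computable in polynomial time. For uniform $\omega$ and $x,x'\in\R^n$, put $\tau=\|x-x'\|$ and $\rho^2=\E(F_\omega(x)-F_\omega(x'))^2$. Then:
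\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\rho\le\tau$.
\item $\E\,G_\omega(x)G_\omega(x)^{\mathsf T}$ is the identity matrix, and
$\E\bigl(F_\omega(x')-F_\omega(x)-\langle G_\omega(x),x'-x\rangle\bigr)^2\le16\tau^2(\tau+\eta^2)$.
\item If $\|x\|,\|x'\|\le2^{N^2}$ and $\rho\le10\eta^2$, then $\tau\le(1+O(\eta))\rho$.
\end{enumerate}
\end{lemma}

\noindent
We apply (c) only to vectors of norm $2^{O(N)}$, so its size condition always holds. Let $\Delta_0=\lceil C_0\delta M\rceil$ for a sufficiently large constant $C_0$.

\begin{proposition}\label{prop:code}
Let $\log(N/\eps)\le1/\delta$ and $\Delta_0\le m'\le M/2$. From an admissible $x$ and its sketch $u$, one can compute in probabilistic polynomial time an $m'$-bit code with the following property. For each string $z$, with probability at least $1-\eps/(2N)$, if $\K(u\mid z)\le m'-\Delta_0$ then a fixed oracle algorithm, given the code and $z$, outputs $u$ and a vector $\hat x$ with
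\[
\|x-\hat x\|^2\le(1+\Delta_0/M)\,n\sigma^2\bigl(1-2^{-2m'/n}\bigr).
\]
\end{proposition}

\begin{proof}
Let $t=m'-\Delta_0$, let $\eps'$ be $\eps/(8N)$ rounded down to a power of $2$, and let $D_1$ be the distortion bound in Theorem~\ref{th:sketch}(ii). Choose a rational $s>0$ with $(1-\delta)\delta^4\le D_1/s^2\le\delta^4$. The code consists of the parameters, a fingerprint of $u$ for $k=t+1$ and error $\eps'$, and a \emph{test}. The test lists $O(\delta^{-10}(\Delta_1+\log\frac1{\eps'}))$ independent strings $\omega$ from Lemma~\ref{lem:features} with $\eta=\delta$, together with the values $F_\omega(x/s)$ to precision $\delta^5/10$. Its length is $O(\delta^{-10}\gamma M\log N)=O(\delta M)$. So the total length is $t+O(\delta M)\le m'$, and we pad it to $m'$.

The decoder recovers $u$ from the fingerprint by enumerating $\{u':\K(u'\mid z)\le t\}$. It then enumerates the vectors $w\in\Q^n$ with $\K(w\mid u,z)\le\Delta_1$ and clips each to the cube $[-2^N,2^N]^n$, which can only bring it closer to $x$. For each clipped $w$ it uses the test to estimate $\rho_w^2=\E(F_\omega(x/s)-F_\omega(w/s))^2$. It outputs the first $w$ whose estimate is at most $\delta^4+\delta^5$.

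There are fewer than $2^{\Delta_1+1}$ candidates, and they do not depend on the test. By Hoeffding's inequality, all estimates are correct to within $\delta^5$, except with probability $\eps'$. By Theorem~\ref{th:sketch}(ii), with overwhelming probability some candidate has distortion at most $D_1$, and by Lemma~\ref{lem:features}(a) it passes. Every candidate that passes has $\rho_w^2\le\delta^4+2\delta^5$, so by Lemma~\ref{lem:features}(c) its distortion is at most $(1+O(\delta))D_1$. Since $t+\Delta_1\le m'$, this is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} (assuming Theorem~\ref{th:sketch})]
Put $M=2m$. If $m$ is below a constant or $\log(N/\eps)>1/\delta$, then $m=O(\log^{1/c}(N/\eps))$. In this case we take $\Delta>m$ and there is nothing to prove. Otherwise let $\Delta=5\Delta_0$, and assume again that $\Delta\le m$. Choose $\sigma^2$ such that
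\begin{equation}\label{eq:sigma}
(1-\tfrac1m)D\;\le\;(1+\Delta_0/M)\,n\sigma^2\bigl(1-2^{-2m/n}\bigr)\;\le\; D .
\end{equation}
The compressor outputs the code of Proposition~\ref{prop:code} with $m'=m$. If the sketch takes too long, it outputs zeros.

Let $y$ satisfy \eqref{eq:main}, and put $\theta=\|x-y\|^2/D$. By \eqref{eq:sigma}, $1/(n\sigma^2)\le(1+\Delta_0/m)(1-2^{-2m/n})/D$. Since $\log(1+ab)\le a\log(1+b)$ for $a\ge1$, and $\pen_{n,m}(\theta)\le m$, we get
\begin{equation}\label{eq:I}
\frac n2\log\Bigl(1+\frac{\|x-y\|^2}{n\sigma^2}\Bigr)\;\le\;\pen_{n,m}(\theta)+\Delta_0\;\le\; M .
\end{equation}
By Theorem~\ref{th:sketch}(i), with overwhelming probability
\[
\K(u)\le\K(y)+\K(u\mid y)+O(\log N)\le\C_\ttd(y)+\pen_{n,m}(\theta)+2\Delta_0\le m-\Delta_0 .
\]
Proposition~\ref{prop:code} with empty $z$ and the right inequality in \eqref{eq:sigma} finish the proof.
\end{proof}

\subsection*{Sketches from rounding}

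If $M\ge n/\gamma$, we can afford to waste $O(n)$ bits, and Theorem~\ref{th:sketch} is easy. Let $u$ be $x$ rounded to a cubic grid whose mesh is a power of $2$ between $\sigma/2$ and $\sigma$. Then $\|x-u\|^2\le n\sigma^2/4$, so (ii) holds with $\hat x=u$, because $\Delta_1\ge n$.

For (i), describe $u$ by its rank among the grid points ordered by distance from $y$. The cells of all points up to $u$ lie in a ball of radius $\|x-y\|+\sigma\sqrt n$. Comparing volumes shows that the rank is at most $2^{I+O(n)}$.

For the rest of this section we assume $M<n/\gamma$.

\subsection*{Sketches from weak measurements}

A \emph{measurement of $x$ at scale $s$} is a pair $(\omega,v)$, where $\omega$ is uniform and $v$ is a random sign with mean $\gamma F_\omega(x/s)$. From now on Lemma~\ref{lem:features} is used with $\eta=\gamma$. The sign carries little information about $x$ and almost a full bit of noise. To avoid paying for the noise, we generate the signs in blocks, in such a way that nearly all the noise comes from a string $f$ known to the decoder. We identify signs with bits, and $H$ is Shannon entropy in bits. The next lemma is proved in Appendix~\ref{a:polar}.

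\begin{lemma}\label{lem:polar}
There is a constant $0<c_0\le1$ such that for each power of two $b$ there are an explicit invertible binary $b\times b$ matrix $\Gamma$ and a probabilistic algorithm $\Sim$ with the following properties. Let $a_1,\dots,a_b\in[-\frac12,\frac12]$ be independent, identically distributed rationals with finitely many possible values, let $f\in\{0,1\}^b$ be uniform and independent of them, and let $v=\Sim(a,f)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given $a$, the signs $v_1,\dots,v_b$ are independent with means $a_1,\dots,a_b$.
\item $H(v\mid a)+\sum_{i\le b}H\bigl((\Gamma v\oplus f)_i\bigr)\le b+O(b^{1-c_0})$.
\end{enumerate}
The algorithm runs in polynomial time, apart from $b$ tosses of coins with rational biases that it computes.
\end{lemma}

\noindent
Each toss is simulated exactly by fair bits, and needs more than $N$ of them with probability at most $2^{-N}$.

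The strings $\omega$ and $f$ of all blocks together are too long to send, so we derive them from short seeds. We use the weak designs of Raz, Reingold and Vadhan~\cite{RRV}: for all $d$ and $B$, one can construct in time polynomial in $d$ and $B$ sets $S_1,\dots,S_B\subseteq\{1,\dots,2d^2\}$ of size $d$ such that
\begin{equation}\label{eq:design}
\textstyle\sum_{i'<i}2^{|S_i\cap S_{i'}|}\le2B\qquad\text{for all }i.
\end{equation}

\medskip\noindent
\emph{Parameters.} Let $\mu=M\ln2$. There are $r$ rounds, and each consists of $B$ blocks of $b$ measurements. Here $b$ is the least power of $2$ with $b^{-c_0}\le\gamma^7$, and
\[
r=\gamma^{-16},\qquad B=\Bigl\lceil\frac{2\mu}{rb\gamma^6}\Bigr\rceil,\qquad L=Bb,\qquad d=b(d_0+1).
\]
So a round has $L=\Theta(\gamma^{10}\mu)$ measurements. By the choice of $c$ we have $rd^2\le L$. Let $\alpha=2\mu/(nr)$, which is at most $2\gamma^{15}$. Define the \emph{precisions} $P_0<\dots<P_r$ and their increments by
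\[
P_j=P_0\exp(\alpha j),\qquad P_r-P_0=\frac1{n\sigma^2},\qquad p_j=P_j-P_{j-1}.
\]
Round $j$ uses a rational scale $s_j$ with $|\gamma^4P_{j-1}s_j^2-1|\le\gamma$. These choices give
\begin{equation}\label{eq:key}
L\gamma^2/s_j^2=(1\pm O(\gamma))\,np_j .
\end{equation}

\medskip\noindent
\emph{The sketch.} The rounds are independent. Round $j$ starts with a uniform \emph{seed} $(\zeta,\zeta_1,\zeta_2)$, where $\zeta$ has $2d^2$ bits and $\zeta_1,\zeta_2\in\mathrm{GF}(2^d)$. View $1,\dots,B$ as distinct field elements. Block $i$ parses the $d$-bit string
\[
\zeta|_{S_i}\oplus(\zeta_1+i\,\zeta_2)
\]
as $(\omega_1,\dots,\omega_b,f)$. It outputs $\Sim(a,f)$ with $a_k=\gamma F_{\omega_k}(x/s_j)$, using fresh private coins. The sketch $u$ lists, round by round, the seed followed by the outputs of the blocks.

\medskip
The time bound and property (iii) are immediate. The term $\zeta_1+i\zeta_2$, added as in~\cite{IW97}, makes the strings of any two blocks independent and uniform. Together with Lemma~\ref{lem:polar}(a), this shows that round $j$ consists of $L$ pairwise independent measurements of $x$ at scale $s_j$.

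\subsection*{Improving an estimate}

Both (i) and (ii) rest on the following lemma. It says that round $j$ increases the inverse distortion of an estimate by about $p_j$.

\begin{lemma}\label{lem:descent}
Fix $x$ and the outcome of the first $j_0$ rounds. Let $w_{j_0}\in\Q^n$ satisfy $\|x-w_{j_0}\|^2\le e\le2/P_{j_0}$. There are random vectors $w_j\in\Q^n$ for $j_0<j\le r$ such that:
\begin{itemize}[leftmargin=*]
\item $w_j$ is determined by $x$, $w_{j-1}$ and round $j$, and it is computable from $w_{j-1}$, round $j$ and $O(\log\frac1\gamma)$ help bits;
\item with overwhelming probability, $\|x-w_j\|^2\le(1+O(\gamma))\big/\bigl(1/e+P_j-P_{j_0}\bigr)$ for all $j\ge j_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $e_j=\|x-w_j\|^2$, with the convention $1/0=\infty$. In round $j$, put $w=w_{j-1}$ and $s=s_j$, and form the sum over its measurements
\[
\xi=\sum_{(\omega,v)}\bigl(v-\gamma F_\omega(w/s)\bigr)\,G_\omega(w/s).
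\]
Let $w_j$ be the point closest to $x$ among $w+s\beta\xi$, where $\beta$ ranges over the multiples of $\gamma^7/n$ in $[0,4\gamma^5/n]$. The help bits specify $\beta$. Since $\beta=0$ is allowed, $e_j\le e_{j-1}$.

Call round $j$ \emph{regular} if $\gamma\le e_{j-1}P_{j-1}\le3$. Condition on the earlier rounds, and suppose round $j$ is regular. Let $h=(x-w)/s$ and $\tau=\|h\|$, so that $\tau\le2\gamma^2$. By Lemma~\ref{lem:features}(b) and the Cauchy--Schwarz inequality, the mean of each term of $\xi$ is $\gamma$ times a vector within distance $O(\gamma\tau)$ of $h$. Each term has squared norm at most $(1+\gamma)^2n$, and its inner product with $h$ has second moment at most $2\tau^2$. By \eqref{eq:key}, $L\gamma^2\tau^2=(1\pm O(\gamma))np_je_{j-1}$. This is at least $\gamma\mu/r\ge1$ and at most $O(\alpha n)$. So pairwise independence gives
\[
\E\langle\xi,h\rangle=(1\pm O(\gamma))L\gamma\tau^2,\qquad
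\E\langle\xi,h\rangle^2=O\bigl((L\gamma\tau^2)^2\bigr),\qquad
\E\|\xi\|^2\le(1+O(\gamma))Ln .
\]
By regularity, one of the allowed step sizes is $\beta=(1\pm O(\gamma))\gamma\tau^2/n$. For this $\beta$ let
\[
V=\tau^2-\|h-\beta\xi\|^2=2\beta\langle\xi,h\rangle-\beta^2\|\xi\|^2,\qquad W_j=\frac{\max(V,0)}{\tau^2p_je_{j-1}} .
\]
We have $\E V\ge(1-O(\gamma))L\gamma^2\tau^4/n$ and $V\le2\beta\langle\xi,h\rangle$. Hence $\E W_j\ge1-O(\gamma)$ and $\E W_j^2=O(1)$. Moreover $e_j\le e_{j-1}(1-W_jp_je_{j-1})$, and therefore
\begin{equation}\label{eq:step}
1/e_j\;\ge\;1/e_{j-1}+W_jp_j .
\end{equation}

In the other rounds put $W_j=1$. All $W_i$ are nonnegative, so for every $\kappa>0$, conditionally on the earlier rounds,
\[
\E\exp(-\kappa p_iW_i)\le\exp\bigl(-\kappa p_i(1-O(\gamma))+O(\kappa^2p_i^2)\bigr).
\]
Also $\sum_{i\le j}p_i^2\le\alpha P_j^2$. By Markov's inequality for the exponential moment, except with probability $\exp(-\Omega(\gamma^2/\alpha))$,
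\begin{equation}\label{eq:sumW}
\sum_{j_0<i\le j}W_ip_i\;\ge\;P_j-P_{j_0}-O(\gamma P_j).
\end{equation}
So \eqref{eq:sumW} holds for all $j$ with overwhelming probability. Assume that it does.

We prove the bound on $e_j$ by induction. Note that $1/e+P_j-P_{j_0}\ge P_j/2$. If the bound holds before round $j$, then $e_{i-1}P_{i-1}\le3$ for all $j_0<i\le j$. Thus each irregular round $i\le j$ has $e_{i-1}P_{i-1}<\gamma$. If $i$ is the last such round, the increments of all of them sum to at most $P_i\le2\gamma/e_{i-1}\le2\gamma/e_j$. Adding \eqref{eq:step} over the regular rounds, we obtain
\[
\frac{1+2\gamma}{e_j}\;\ge\;\frac1e+\sum_{j_0<i\le j}W_ip_i\;\ge\;(1-O(\gamma))\Bigl(\frac1e+P_j-P_{j_0}\Bigr).
\]
The implied constant comes from \eqref{eq:sumW} and does not grow with $j$.
\end{proof}

We compare distortions with the following reference sequence. For $0\le e\le1/P_0$, put $\bar e_j=1/(1/e+P_j-P_0)$. Then $\bar e_j\le1/P_j$, so $p_j\bar e_{j-1}\le\gamma$. The product of the numbers $1+p_j\bar e_{j-1}$ telescopes to $1+e/(n\sigma^2)$. Hence
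\begin{equation}\label{eq:ref}
\frac n2\ln\Bigl(1+\frac e{n\sigma^2}\Bigr)\;\le\;\sum_{j=1}^r\frac n2\,p_j\bar e_{j-1}\;\le\;(1+\gamma)\,\frac n2\ln\Bigl(1+\frac e{n\sigma^2}\Bigr).
\end{equation}
The condition $e\le1/P_0$ says exactly that the left side is at most $\mu$.

\subsection*{Proof of Theorem~\ref{th:sketch}(i)}

A \emph{predictor} assigns a distribution $Q$ to the output $v$ of each block. The \emph{cost} of the block is $-\ln\bigl(\frac12Q(v)+\frac122^{-b}\bigr)$. It lies in $[0,2b]$ and is at most $\ln2-\ln Q(v)$. Let $X_j$ be the total cost of round $j$, and $\bar X_j$ its expectation given the earlier rounds. For the predictors below, $X_j$ is determined by the first $j$ rounds and lies in $[0,2L]$. Since $\gamma^2\mu^2/(rL^2)=\Omega(\gamma^{-2})$, Azuma's inequality shows that with overwhelming probability
\begin{equation}\label{eq:azuma}
\Bigl|\sum_jX_j-\sum_j\bar X_j\Bigr|\le\gamma\mu .
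\end{equation}
We write $\KL$ for relative entropy with natural logarithms. For two signs with means $a$ and $a'$, it is at least $(a-a')^2/2$. If $|a|,|a'|\le\gamma$, it is at most $(1+\gamma)(a-a')^2/2$.

Apply Lemma~\ref{lem:descent} with $j_0=0$, $w_0=y$ and $e=\|x-y\|^2$. The assumption $I\le M$ gives $e\le1/P_0$. Consider a block of round $j$ with string $(\omega_1,\dots,\omega_b,f)$. Let $q$ be the distribution of independent signs with means $\gamma F_{\omega_k}(w_{j-1}/s_j)$. Let $\pi_j$ be a positive product distribution on $\{0,1\}^b$ whose marginals are those of $\Gamma v\oplus f$, rounded to $O(\log b)$ bits so that
\[
\E\bigl[-\log\pi_j(\Gamma v\oplus f)\bigr]\le\textstyle\sum_iH\bigl((\Gamma v\oplus f)_i\bigr)+O(1).
\]
It depends only on $x$ and $j$. We predict the block by
\[
Q(v)=q(v)\,\pi_j(\Gamma v\oplus f)/Z,
\]
where $Z$ is the normalizing factor. The average of $Z$ over $f$ is $2^{-b}$, so $\E\log Z\le-b$. By Lemmas~\ref{lem:polar}(a) and~\ref{lem:features}(a),
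\[
\E[-\ln q(v)]\le H(v\mid a)\ln2+(1+\gamma)\,\frac{b\gamma^2\|x-w_{j-1}\|^2}{2s_j^2}.
\]
Add these three bounds and apply Lemma~\ref{lem:polar}(b). The entropy terms cancel against $-b$, up to $O(b^{1-c_0})=O(b\gamma^7)$. Summing over the blocks and using \eqref{eq:key},
\[
\bar X_j\le(1+O(\gamma))\,\tfrac n2\,p_j\|x-w_{j-1}\|^2+O(\gamma\mu/r).
\]
By Lemma~\ref{lem:descent}, \eqref{eq:ref} and \eqref{eq:azuma}, the total cost is at most $I\ln2+O(\gamma\mu)$ with overwhelming probability.

To describe $u$ given $y$, first write down the seeds, the distributions $\pi_j$, and the help bits of Lemma~\ref{lem:descent}. This takes $O(rd^2)=O(\gamma M)$ bits. With these data and $y$, each prediction can be computed from the preceding outputs. The predictions, mixed with the uniform distribution as above, thus define a computable distribution on sequences of outputs. The actual sequence has probability $\exp(-\sum_jX_j)$, so its Shannon code has $I+O(\gamma M)$ bits. This proves (i). \qed

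\subsection*{Proof of Theorem~\ref{th:sketch}(ii)}

Let $T$ be a nonempty set of strings that have the format of a sketch. It defines a predictor: choose an element of $T$ uniformly, and condition on everything that precedes the block in $u$. If no element of $T$ agrees with this prefix, use the uniform distribution. The next lemma shows that a round with small expected cost reveals a good estimate of $x$.

\begin{lemma}\label{lem:reconstruct}
Fix $T$, an admissible $x$, and the first $j-1$ rounds. Let $e\le2/P_{j-1}$ be a positive rational, and suppose that $\bar X_j\le\frac n2p_je$ for the predictor defined by $T$. Then a vector $w\in\Q^n$ with $\|x-w\|^2\le(1+O(\gamma))e$ can be computed from $T$, $e$, these rounds, and $O(L)$ help bits.
\end{lemma}

\begin{proof}
Put $\kappa=np_je/(2L)$. Some block $i$ of round $j$ has expected cost at most $b\kappa$. Fix $\zeta_1$, $\zeta_2$, the bits of $\zeta$ outside $S_i$, and the private coins of the earlier blocks of the round, so that this bound still holds. The string $(\omega_1,\dots,\omega_b,f)$ of block $i$ remains uniform, and it now determines $\zeta$. The output of an earlier block $i'$ is a function of the bits of $\zeta$ in $S_i\cap S_{i'}$. By \eqref{eq:design}, the tables of all these functions take at most $2L$ bits.

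Write $\vec\omega=(\omega_1,\dots,\omega_b)$. With $i$, the tables and the fixed parts of the seed as help, we can compute positive distributions $Q(\cdot\mid\vec\omega,f)$ such that $\E[-\ln Q(v\mid\vec\omega,f)]\le b\kappa$.

Let $P^*$ be the true law of $(\vec\omega,v)$. It consists of $b$ independent measurements of $x$. Let $Q^*$ be the law under which $\vec\omega$ is uniform and $v$ has distribution $\E_fQ(\cdot\mid\vec\omega,f)$. Cross entropy is at least relative entropy, and forgetting $f$ does not increase relative entropy. Therefore
\[
\KL(P^*\|Q^*)\le b\kappa .
\]
Expand the left side by the chain rule in the order $\omega_1,v_1,\omega_2,v_2,\dots$, and drop the terms of the $\omega_k$, which are nonnegative. There are an index $k$ and values of the first $k-1$ measurements for which the term of $v_k$, averaged over the uniform string $\omega_k$, is at most $\kappa$. Add this index and these values to the help bits. Let $\gamma\psi(\omega)$ be the mean of $v_k$ under $Q^*$ given these values and $\omega_k=\omega$. The function $\psi$ is computable from the data in the lemma. By the lower bound on $\KL$ and by \eqref{eq:key},
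\[
\E_\omega\bigl(F_\omega(x/s_j)-\psi(\omega)\bigr)^2\;\le\;2\kappa/\gamma^2\;\le\;\rho^2,\qquad\text{where }\rho^2=(1+C'\gamma)\,e/s_j^2
\]
and $C'$ is a suitable integer constant. Note that $\rho\le2\gamma^2$.

Let $A$ be the set of all admissible $x'$ with $\E_\omega(F_\omega(x'/s_j)-\psi(\omega))^2\le\rho^2$. It is finite and computable, and it contains $x$. Let $w$ and $R$ be the center and radius of the smallest ball containing $A$. The center is rational and computable, and it is a convex combination of points of $A$ on the boundary of the ball. Let $X$ and $X'$ be independent points drawn according to this combination. Lemma~\ref{lem:features}(c) applies to any two points of $A/s_j$, since $2\rho\le10\gamma^2$. Hence
\[
R^2=\tfrac12\E\|X-X'\|^2\le(1+O(\gamma))\,s_j^2\;\E_\omega\mathrm{Var}_X\bigl(F_\omega(X/s_j)\bigr)\le(1+O(\gamma))\,s_j^2\rho^2 .
\]
The last step holds because a variance is at most the mean squared distance to $\psi(\omega)$. So $\|x-w\|^2\le(1+O(\gamma))e$.
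\end{proof}

Let $T^*$ be the set of strings $u'$ in the format of a sketch with $\K(u'\mid z)\le t$. It has fewer than $2^{t+1}$ elements. We can enumerate it, but cannot tell when the enumeration is complete. We use a standard device from algorithmic statistics~\cite{GTV}. For $0\le i\le t$, let $T_i$ consist of the first $2^i\lfloor|T^*|/2^i\rfloor$ enumerated elements. These sets do not depend on $u$. Suppose that $u\in T^*$ has position $\iota\ge1$ in the enumeration, and let $i$ be largest with $u\in T_i$. Then $|T_i|=2^i\lceil\iota/2^i\rceil$, so the complete set $T_i$ is computable from $u,z,t,i$.

Let $t'=t\ln2+C''\gamma\mu$ for a large constant $C''$. Since $t\le M/2$, we have $t'\le\mu$. Define $e$ by $\frac n2\ln(1+\frac e{n\sigma^2})=t'$, and let $\bar e_j$ be its reference sequence. Then
\[
\bar e_r=n\sigma^2\bigl(1-\exp(-2t'/n)\bigr).
\]

Consider a nonempty $T_i$ and a round $j$. The condition $\bar X_j\le\frac n2p_j\bar e_{j-1}$ depends only on the first $j-1$ rounds. Whenever it holds, apply Lemma~\ref{lem:reconstruct} with a rational between $\bar e_{j-1}$ and $(1+\gamma)\bar e_{j-1}$, computed from $t$ and $j$. This gives a vector of distortion $(1+O(\gamma))\bar e_{j-1}\le2/P_{j-1}$ that does not depend on the remaining rounds. Start Lemma~\ref{lem:descent} from this vector with $j_0=j-1$. With overwhelming probability it ends at a vector $\hat x_{i,j}$ of distortion at most $(1+O(\gamma))\bar e_r$. By a union bound, with overwhelming probability this conclusion holds for all $i$ and $j$ for which the condition holds, and \eqref{eq:azuma} holds for all nonempty $T_i$.

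Assume this, and suppose $\K(u\mid z)\le t$. Take the largest $i$ with $u\in T_i$. The product of the probabilities that $T_i$ assigns to the blocks of $u$ is at least $1/|T_i|$. So the total cost is at most $\ln|T_i|+rB\ln2\le t\ln2+O(\gamma\mu)$. By \eqref{eq:azuma} and \eqref{eq:ref},
\[
\sum_j\bar X_j\;\le\;t'\;\le\;\sum_j\tfrac n2\,p_j\bar e_{j-1}.
\]
Hence the condition holds for some $j$. The vector $\hat x_{i,j}$ is computable from $u$ and $z$, the numbers $t,i,j$, and the help bits of the two lemmas. These take $O(\gamma M)$ bits. For large enough $C_1$ this proves (ii), and with it Theorem~\ref{th:sketch}. \qed

\section{Distributed compression: Proof of Theorem~\ref{th:distr}}

All senders use the same noise level. The complexity of the tuple of sketches is then bounded as for a single sender, and the chain rule divides it among the senders.

Take $M=2m$, $\Delta=5\Delta_0$ and $\sigma^2$ as in the proof of Theorem~\ref{th:main}, where $n$ in \eqref{eq:sigma} is the total dimension. The cases with nothing to prove are the same. Sender $j$ computes a sketch $u_j$ of $x_j$ with parameters $n_j,N,M,\sigma^2$, and outputs the code of Proposition~\ref{prop:code} with $m'=m_j$. The receiver decodes the codes in order, using $z=u_{<j}=(u_1,\dots,u_{j-1})$ for the $j$-th one. Note that $\ell\le N$.

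\medskip\noindent
\emph{The total complexity.} Let $y=(y_1,\dots,y_\ell)$ satisfy the assumption, and put $\theta=\|x-y\|^2/D$. By concavity of the logarithm and \eqref{eq:I},
\[
\sum_j\frac{n_j}2\log\Bigl(1+\frac{\|x_j-y_j\|^2}{n_j\sigma^2}\Bigr)\le\frac n2\log\Bigl(1+\frac{\|x-y\|^2}{n\sigma^2}\Bigr)\le\pen_{n,m}(\theta)+\Delta_0\le M .
\]
So Theorem~\ref{th:sketch}(i) applies to every sender. With the Kolmogorov--Levin chain rule, it shows that with overwhelming probability
\begin{equation}\label{eq:chain}
\sum_j\K(u_j\mid u_{<j})\;\le\;\K(y)+\sum_j\K(u_j\mid y_j)+O(\ell\log N)\;\le\; m-5\ell^2\Delta_0+2\ell\Delta_0 .
\end{equation}

\noindent
\emph{The lengths.} Let $k_j=\E\,\K(u_j\mid u_{<j})$. By Theorem~\ref{th:sketch}(iii), $\K(u_j\mid u_{<j})$ is a function of at most $\ell\gamma^{-16}$ independent parts. Replacing one part changes it by $O(\gamma^{10}M)$, because the old or the new part can be written into the program. By McDiarmid's inequality, with overwhelming probability
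\begin{equation}\label{eq:conc}
|\K(u_j\mid u_{<j})-k_j|\;\le\;\ell\gamma M\;\le\;\ell\Delta_0-1\qquad\text{for all }j .
\end{equation}
Put $m_j=\lfloor k_j\rfloor+(\ell+1)\Delta_0$. Since \eqref{eq:chain} and \eqref{eq:conc} hold together for some outcome,
\[
\textstyle\sum_jm_j\le m-5\ell^2\Delta_0+2\ell\Delta_0+\ell^2\Delta_0+\ell(\ell+1)\Delta_0\le m .
\]

\noindent
\emph{The distortion.} If \eqref{eq:conc} holds, then $\K(u_j\mid u_{<j})\le m_j-\Delta_0$ for all $j$. The string $u_{<j}$ is independent of the random bits of sender $j$, so Proposition~\ref{prop:code} applies with $z=u_{<j}$. With probability at least $1-\eps$, all $\ell$ decodings succeed. The total distortion is then at most
\[
\Bigl(1+\frac{\Delta_0}M\Bigr)\sum_jn_j\sigma^2\bigl(1-2^{-2m_j/n_j}\bigr)\;\le\;\Bigl(1+\frac{\Delta_0}M\Bigr)n\sigma^2\bigl(1-2^{-2m/n}\bigr)\;\le\; D,
\]
by concavity of $t\mapsto1-2^{-2t}$ and by \eqref{eq:sigma}. \qed

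\begin{remark}\label{rem:sum}
The lengths $m_j$ carry some information about $\ttd$, but too little to matter. Given any scheme with total length $m$ and error at most $1/2$, guess the lengths using random bits that are shown to the decompressor. This gives a single $m$-bit compressor that succeeds with probability at least $\frac12(m+1)^{-\ell}$. Theorem~\ref{th:lower} applies to it with $\lambda=O(\ell\log(2nm))$. So the penalty in Theorem~\ref{th:distr} cannot be improved either.
\end{remark}

\section{Lower bounds}\label{s:lower}

The hard input is a noisy copy of a random codeword. The noise is large enough that $m$ bits, chosen without knowledge of the codebook, leave many codewords plausible. The codebook is then of no use to the decompressor. We first prove a statement about real vectors.

\begin{proposition}\label{prop:real}
Under the assumption of Theorem~\ref{th:lower}, there are a random list $S$ of $2^k$ points of $\R^n$ and a random vector $X$ with $\dist(X,S)^2\le\theta D$, such that for every measurable $\ttc\colon\R^n\to\{0,1\}^m$,
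\[
\E_S\,\sup_{\ttd'}\,\Pr\bigl[\,\|\ttd'(\ttc(X))-X\|^2\le D\bigm|S\,\bigr]\le\eps .
\]
\end{proposition}

\noindent
In this section $\Delta=C(\sqrt{m\lambda}+\lambda)$ and $\pen=\pen_{n,m}(\theta)$, so the assumption reads $k+\pen\ge m+\Delta$.

\subsection*{The volume bound}

Suppose first that $k+\frac n2\log\max(1,\theta)\ge m+\lambda$. Take $2^k$ points far apart, and let $X$ be uniform in the union of the balls of radius $\sqrt{\theta D}$ around them. A ball of radius $\sqrt D$ contains $X$ with probability at most $2^{-k}\min(1,\theta^{-n/2})$. There are $2^m$ codes, so the success probability is at most $2^{-\lambda}\le\eps$.

From now on assume $k+\frac n2\log\max(1,\theta)<m+\lambda$. Since $\pen\le\frac n2+\frac n2\log\max(1,\theta)$, we get $n\ge\Delta$. If we had $\theta>2^{2m/n}$, then $\pen\le\frac n2\log\theta$, which contradicts the two assumptions. So $\theta\le2^{2m/n}$, and hence $\pen\le m$. In summary,
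\begin{equation}\label{eq:range}
n\ge\Delta,\qquad\theta\le2^{2m/n},\qquad\pen\le m,\qquad\Delta\le k\le m+\lambda .
\end{equation}

\subsection*{A short code does not identify the codeword}

Let $\Lambda=\lambda+10$ and $\nu=n-1$. For $A$ in the unit sphere of $\R^n$, let $|A|$ be its normalized measure. For $0\le t<1$ put $J(t)=-\frac\nu2\log(1-t^2)$. The area of the cap $\{x_1\ge t\}$ is at least that of its base, and at most that of a sphere of radius $\sqrt{1-t^2}$. This gives the usual bounds
\begin{equation}\label{eq:cap}
2^{-J(t)-\Lambda}\;\le\;2^{-J(t)}/(3\sqrt n)\;\le\;|\{x_1\ge t\}|\;\le\;2^{-J(t)} .
\end{equation}

By scaling we may assume $D=2^{-2(m+\Lambda)/\nu}$. A ball of radius $\sqrt D$ meets the sphere in at most a cap with $t\ge\sqrt{1-D}$, which has measure at most $2^{-m-\Lambda}$. By \eqref{eq:range}, $\theta D<1$, and we put $\rho=\sqrt{1-\theta D}$. Let $(X,Y)$ be uniform among the pairs of unit vectors with $\langle X,Y\rangle\ge\rho$. Both $X$ and $Y$ are uniform on the sphere, and $\|X-\rho Y\|^2\le1-\rho^2=\theta D$.

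We use the rearrangement inequality of Baernstein and Taylor~\cite{BT}: if $\phi$ is bounded and nondecreasing, then $\int_A\int_B\phi(\langle x,y\rangle)\,dx\,dy$ does not decrease when $A$ and $B$ are replaced by concentric caps of the same measures.

\begin{lemma}\label{lem:caps}
Let $\kappa=k-6\Lambda$. If $|A|\ge2^{-m-\Lambda}$ and $|B|\le2^{-\kappa}$, then $\Pr[Y\in B\mid X\in A]\le3\cdot2^{-\Lambda}$.
\end{lemma}

\begin{proof}
By rearrangement we may assume that $A$ and $B$ are caps around the first basis vector. By \eqref{eq:cap}, every $y\in B$ has $y_1>0$ and $J(y_1)\ge\kappa-\Lambda$. Put $R=\langle X,Y\rangle$. Then
\[
Y_1=RX_1+\sqrt{(1-R^2)(1-X_1^2)}\;W,
\]
where $W$ is distributed as a coordinate of a uniform unit vector in $\R^{n-1}$, and $X,R,W$ are independent. Define $T$ by $J(T)=m+2\Lambda$, and let $w=\sqrt{2\Lambda/(n-2)}$. By \eqref{eq:range}, $w\le1/6$. By \eqref{eq:cap}, given $X\in A$, each of the inequalities
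\[
X_1\le T,\qquad J(R)\le J(\rho)+2\Lambda,\qquad W\le w
\]
fails with probability at most $2^{-\Lambda}$. We show that together they imply $Y\notin B$.

Let $p=R\max(X_1,0)$. The second inequality says that $1-R^2\ge\theta\,2^{-2(m+3\Lambda)/\nu}$. Therefore
\[
1-p^2\;\ge\;(1-T^2)+(1-R^2)T^2\;\ge\;2^{-2(m+3\Lambda)/\nu}\,(1+\theta T^2).
\]
We have $T^2\ge1-2^{-2m/n}$, and $\pen/n\le\sqrt m$ by \eqref{eq:range}. So
\[
J(p)\;\le\; m+3\Lambda-\tfrac\nu n\pen\;\le\; k-\Delta+3\Lambda+\sqrt m .
\]
Next, $(1-R^2)(1-X_1^2)\le(1-p)^2$, so $Y_1\le p^*:=p+(1-p)w$. Direct expansion gives $1-(p^*)^2\ge(1-p^2)(1-2pw-w^2)$. Since $\nu p^2\le2J(p)\le2J(T)$ and $\nu w^2=O(\Lambda)$,
\[
J(p^*)\;\le\; J(p)+\nu(2pw+w^2)\;\le\; k-\Delta+O(\sqrt{m\lambda}+\lambda).
\]
For large $C$ this is less than $\kappa-\Lambda$, and so $Y\notin B$.
\end{proof}

\subsection*{The codebook does not help}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
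Let $K=2^k$. Choose $Y^{(1)},\dots,Y^{(K)}$ independently and uniformly on the sphere, and let $S$ consist of the points $\rho Y^{(i)}$. Let $Y$ be one of the $Y^{(i)}$, chosen uniformly, and draw $X$ given $Y$ as above.

For a code $a$, let $A_a$ be the set of unit vectors mapped to $a$. Put
\[
g_a(y)=\Pr[X\in A_a\mid Y=y],\qquad B_a=\{y:g_a(y)>2^\kappa|A_a|\}.
\]
The mean of $g_a$ is $|A_a|$, so $|B_a|\le2^{-\kappa}$. The codes with $|A_a|<2^{-m-\Lambda}$ have total probability at most $2^{-\Lambda}$. By Lemma~\ref{lem:caps}, $\Pr[Y\in B_{\ttc(X)}]\le4\cdot2^{-\Lambda}$.

Given $S$, the probability that a decompressor succeeds while $Y\notin B_{\ttc(X)}$ is at most
\begin{equation}\label{eq:succ}
\sum_a\ \sup_\Omega\ \frac1K\sum_{i:\,Y^{(i)}\notin B_a}\Pr\bigl[X\in A_a\cap\Omega\bigm|Y=Y^{(i)}\bigr],
\end{equation}
where $\Omega$ ranges over the balls of radius $\sqrt D$ with rational centers. Fix $a$. Let $g_i=g_a(Y^{(i)})$ if $Y^{(i)}\notin B_a$, and $g_i=0$ otherwise. Draw $X^{(i)}$ from the law of $X$ given $Y=Y^{(i)}$ and $X\in A_a$; if $g_i=0$, take a fixed point instead. By Jensen's inequality, the expectation of the $a$-th term of \eqref{eq:succ} is at most
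\[
\E\,\sup_\Omega\frac1K\sum_ig_i\,\mathbf 1[X^{(i)}\in\Omega].
\]
The pairs $(g_i,X^{(i)})$ are independent and identically distributed, and $\E g_i^2\le2^\kappa|A_a|^2$. For fixed $\Omega$, each summand has mean at most $\Pr[X\in\Omega]\le2^{-m-\Lambda}$. Balls in $\R^n$ have VC dimension $n+1$, so they cut out at most $(K+1)^{n+1}$ subsets of the sample. By symmetrization and the maximal inequality for Rademacher sums~\cite[Section~3]{BBL}, the last display is at most
\[
2^{-m-\Lambda}+2\sqrt{2(n+1)\ln(K+1)\,\E g_1^2/K}\;\le\;2^{-m-\Lambda}+3\sqrt{(n+1)(k+1)}\;2^{-3\Lambda}\,|A_a| .
\]
By \eqref{eq:range}, $n+1$ and $k+1$ are at most $2^\Lambda$. Summing over $a$, the expectation of \eqref{eq:succ} is at most $2\cdot2^{-\Lambda}$. The expected success probability is therefore at most $6\cdot2^{-\Lambda}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Increase the constant $C$ of Proposition~\ref{prop:real} by $1$, and let $\zeta$ be a rational between $1/(8(m+\Delta))$ and $1/(4(m+\Delta))$. Put $D'=(1+\zeta)^2D$ and $\theta'=\theta(1-\zeta)^2/(1+\zeta)^2$. By concavity, $k+\pen_{n,m}(\theta')\ge(1-4\zeta)(m+\Delta)\ge m+\Delta-1$. So the proposition applies to $D'$ and $\theta'$.

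Let $[x]$ be the rounding of $x$ to a rational grid with error at most $\frac\zeta2\sqrt{\min(1,\theta)D}$. Then $[X]$ is within squared distance $\theta D$ of a rounded point of $S$. Moreover, distortion $D$ for $[X]$ implies distortion at most $D'$ for $X$.

For each value of the random bits of $\ttc$, apply the proposition to $x\mapsto\ttc([x])$. Averaging over the random bits, we find one list $S$ for which every decompressor, even one that sees these bits, succeeds on $[X]$ with probability at most $\eps$. Let $\ttd$ map the $k$-bit strings to the rounded points of $S$. For each $\ttd'$, some value of $[X]$ is the required $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kolm}(b)]
Run the last proof with $\eps/2$, which only changes $C$. The variable $[X]$ takes finitely many values, and we approximate their probabilities by rationals. So there is a set of at most $2^k$ rational points, and a rational distribution on finitely many inputs within squared distance $\theta D$ of this set, on which every decompressor succeeds with probability less than $\eps$. For a time-bounded $\ttc$ this property is decidable, since one can decide whether a finite set of rational points fits in a ball of radius $\sqrt D$. Exhaustive search finds such a pair from the parameters. Each of the points is then described by a $k$-bit index.
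\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:features}}\label{a:features}

The string $\omega$ encodes three independent objects, each using $O(\log N)$ bits.
\begin{itemize}[leftmargin=*]
\item A vector $g\in\{\pm1\}^n$ with uniform $4$-wise independent coordinates~\cite{ABI}.
\item A shift $\varphi$, uniform among the multiples of $\eta^2$ in $[0,1)$.
\item A function $\chi\colon\mathbb Z\to\{\pm1\}$. To define it, choose one of the first $2^{\lceil\log4N^2\rceil}$ primes $p$ at random, and let $\chi(i)$ be the parity of a random subset of the bits of $i\bmod p$. The same subset is used for all $i$.
\end{itemize}
If $0<|i-i'|\le2^{2N^2}$, then at most half of these primes divide $i-i'$, so $\Pr[\chi(i)\ne\chi(i')]\ge1/4$.

Let $\phi(t)=\chi(\lfloor t\rfloor)\dist(t,\mathbb Z)$. This function is continuous, and it is linear with slope $\pm1$ between consecutive points of $\frac12\mathbb Z$. With $\phi'$ denoting the right derivative, define
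\[
F_\omega(x)=\phi(\langle g,x\rangle+\varphi),\qquad G_\omega(x)=\phi'(\langle g,x\rangle+\varphi)\,g .
\]
Let $Z=\langle g,x'-x\rangle$. Then $\E Z^2=\tau^2$ and $\E Z^4\le3\tau^4$, so $\E|Z|^3\le\sqrt3\,\tau^3$.

Part (a) holds because $\phi$ is $1$-Lipschitz. For (b), note that $G_\omega G_\omega^{\mathsf T}=gg^{\mathsf T}$. The error of the linear approximation is at most $2|Z|$, and it vanishes unless the closed interval between the two arguments of $\phi$ meets $\frac12\mathbb Z$. Given $g$, this has probability at most $2|Z|+2\eta^2$. So the mean squared error is at most $8\E|Z|^3+8\eta^2\tau^2\le16\tau^2(\tau+\eta^2)$.

For (c), part (b) and the triangle inequality give
\[
\rho\ge\tau\bigl(1-4\sqrt{\tau+\eta^2}\bigr).
\]
If $\tau\le1/100$, this implies $\tau\le2\rho\le20\eta^2$, and a second application gives $\tau\le(1+O(\eta))\rho$.

Suppose instead that $\tau>1/100$. By the Paley--Zygmund inequality, $|Z|\ge1/200$ with probability at least $3/16$. Fix such a $g$. With probability at least $1/500$ over $\varphi$, the smaller argument of $\phi$ has fractional part in $[1-\frac1{200},1-\frac1{400}]$. Then the two arguments have different integer parts, and with probability at least $1/4$ these receive different signs under $\chi$. In that case $|F_\omega(x)-F_\omega(x')|\ge1/400$. So $\rho$ is at least an absolute constant, which contradicts $\rho\le10\eta^2$ for small $\eta$. \qed

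\section{Proof of Lemma~\ref{lem:polar}}\label{a:polar}

The construction follows~\cite{KU,SBPW}. We include the proof because we need a polynomial rate that is uniform in the distribution of the $a_i$.

Let $\Gamma$ be Ar\i kan's polar transform~\cite{Ari}. If $v$ has the distribution required in (a) and $U=\Gamma v$, then the probabilities $q_i=\Pr[U_i=1\mid U_{<i},a]$ can be computed exactly in polynomial time by the successive cancellation recursion. The algorithm $\Sim$ generates $U_1,\dots,U_b$ in order. If $f_i$ is a most likely value of $U_i$, it sets $U_i=f_i$. Otherwise it sets $U_i=1-f_i$ with probability $|2q_i-1|$, and $U_i=f_i$ with the remaining probability. It outputs $v=\Gamma^{-1}U$. Since $f_i$ is uniform and independent of $(U_{<i},a)$, each $U_i$ has the correct conditional distribution. This proves (a).

Let $H_i=H(U_i\mid U_{<i},a)$, so that $\sum_iH_i=H(v\mid a)$. By Pinsker's inequality, $\Pr[U_i\ne f_i]=\E|q_i-\frac12|\le\sqrt{1-H_i}$. A bit that equals $1$ with probability $q$ has entropy at most $2\sqrt q$. Hence
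\[
H_i+H(U_i\oplus f_i)-1\;\le\;\min\bigl(H_i,\,2(1-H_i)^{1/4}\bigr)\;\le\;3\sqrt{\psi(H_i)},\qquad\text{where }\psi(h)=\sqrt{h(1-h)} .
\]
By concavity of the square root, it remains to show that the average of $\psi(H_i)$ is at most $b^{-2c_0}$.

The numbers $H_i$ are the leaves of a binary tree of depth $\log b$. The root has value $H(v_1\mid a_1)$, and the children of a node with value $h$ have values $h\pm\epsilon$. Here $h=H(A\mid B)$ for some bit $A$ and variable $B$, and $h+\epsilon=H(A\oplus A'\mid B,B')$ for an independent copy $(A',B')$; see~\cite[Section~3]{GV}. Theorem~1 of Guruswami and Velingker~\cite{GV} states that $\epsilon\ge\alpha_0h(1-h)$ for an absolute constant $0<\alpha_0\le1$.

The function $\psi$ is concave, with $\psi''=-1/(4\psi^3)$. Let $0<h<1$ and $\epsilon_0=\alpha_0\psi(h)^2$. Within distance $\epsilon_0$ of $h$ we have $\psi^2\le2\psi(h)^2$, and so $\psi''\le-1/(12\psi(h)^3)$. Therefore
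\[
\frac{\psi(h+\epsilon)+\psi(h-\epsilon)}2\;\le\;\frac{\psi(h+\epsilon_0)+\psi(h-\epsilon_0)}2\;\le\;\Bigl(1-\frac{\alpha_0^2}{24}\Bigr)\psi(h).
\]
For $h\in\{0,1\}$ both sides vanish. So the average of $\psi$ over the leaves is at most $(1-\alpha_0^2/24)^{\log b}=b^{-2c_0}$ for a constant $c_0>0$. This proves (b). \qed

\end{document}
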